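# The Approximation Threshold of Adaptive Cascade Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive cascade submodular maximization, a policy selects stochastic items one at a time, and each selected item ends the process with its own probability. Tang and Yuan introduced this problem and gave a $0.12$ approximation. We determine its exact approximability in two settings. In the first, the states are independent and the termination probabilities are arbitrary. In the second, the states are arbitrarily correlated and the termination probabilities are within a constant factor of each other. In both settings the threshold is a constant $\alpha\approx0.674$, which is defined by a differential equation and exceeds $1-1/e$. We give polynomial-time $(\alpha-\epsilon)$ approximations that require only adaptive monotonicity and adaptive submodularity. We also show that achieving $\alpha+\epsilon$ is NP-hard, even for deterministic coverage functions.

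## 1. Introduction

Adaptive submodular maximization (Golovin and Krause 2011) models sequential decisions with diminishing returns. Usually a known budget limits the number of decisions. When a system shows advertisements, products or survey questions to a person, the limit is instead that person's patience, which depends on what has been shown. Tang and Yuan (2020) model this by giving every item $i$ a continuation probability $\delta_i$. They reduce the problem to one with a fixed budget and obtain a $0.12$ approximation under a strengthening of adaptive submodularity. We ask what the best achievable ratio is.

For additive utilities, it is optimal to sort the items by the ratio of their value to $1-\delta_i$. Two examples show why this rule alone does not answer the question.

**Example 1:** Suppose we earn $1$ if at least one selected item succeeds. One item always succeeds and has $\delta_i=0$. Many other items have $\delta_i=1-q$ for a tiny $q$, and each succeeds independently with probability slightly above $q$. The ratio rule keeps selecting the latter items and earns about $1/2$, while the optimum is $1$.

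**Example 2:** In an online survey, a sensitive question is informative but often makes the user leave. Which sensitive question to ask, and when, may depend on the answers to many harmless questions. An algorithm therefore cannot guess the few risky selections of an optimal policy in advance.

Let $v$ be the solution on $[0,\infty)$ of
$$v'(x)=\frac{(v(x)+1)(v(x)-x)}{v(x)},\qquad \lim_{x\to\infty}\,(v(x)-x)=1,\tag{1}$$
and let $\alpha=1/(1+v(0))$. We prove that $2/3\le\alpha<0.681$; numerically, $\alpha\approx0.674$. For adaptive monotone, adaptive submodular utilities and any fixed $\epsilon>0$, our results are as follows.

- If the states are independent, a polynomial-time policy achieves $\alpha-\epsilon$ for arbitrary continuation probabilities (Theorem 1). This is our main result.
- The same ratio is achievable for every prior if the numbers $1-\delta_i$ are within a constant factor of each other (Theorem 2).
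- Achieving $\alpha+\epsilon$ is NP-hard on instances that belong to both classes (Theorem 3).

We do not settle the remaining case, in which the states are correlated and the termination probabilities have very different magnitudes.

The proof of Theorem 1 gives the optimal policy a head start during which it cannot be terminated. We divide its value by a price for that head start, and maximize this quotient over all head starts. The optimality conditions show that, at every step, either the ratio rule or some risky item preserves the maximum up to a small error. A lookahead of constant depth then finds a policy that does almost as well.

## 2. Related Work

Under a cardinality constraint, the greedy algorithm achieves $1-1/e$ for monotone submodular functions (Nemhauser et al. 1978), and this is optimal (Feige 1998). Golovin and Krause (2011) extend the guarantee to adaptive submodular functions. Asadpour and Nazerzadeh (2016) obtain it for independent states under a matroid constraint.

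Aggarwal et al. (2008) and Kempe and Mahdian (2008) study the cascade model with additive utilities, and the ratio rule appears in their work. Tang and Yuan (2019) consider a non-adaptive submodular version with a cardinality constraint and state-dependent continuation probabilities. They obtain a ratio close to $(1-1/e)/4$ and prove hardness at $1-1/e$. Asadpour et al. (2020) obtain an optimal $1-1/e$ approximation for a ranking problem with an arbitrary distribution of patience. Kawase et al. (2018) give a constant approximation for a random knapsack capacity. These last three models contain a fixed budget as a special case. Ours does not, which is why it admits a ratio above $1-1/e$.

The closest work is that of Tang and Yuan (2020), whose model and virtual costs $-\ln\delta_i$ we use. We also borrow the following ideas. The lookahead is implemented by the sparse sampling method of Kearns et al. (2002). Theorem 2 compares the greedy and optimal policies at different times, as in analyses of min-sum covering (Feige et al. 2004, Streeter and Golovin 2008, Golovin and Krause 2011). Theorem 3 follows Feige et al. (2004) in combining copies of a hard coverage instance.

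## 3. Preliminaries

### 3.1. Items and States

There is a set $E$ of $m$ items. Item $i$ has a random state $\Phi_i$ in a finite set $O$, and the distribution of $\Phi=(\Phi_i)_{i\in E}$ is known. A partial realization $\psi$ records the states of a set $\mathrm{dom}(\psi)$ of items. We consider only partial realizations of positive probability. We write $\psi+i$ for the random extension of $\psi$ obtained by observing $i$.

Given a utility function $f:2^E\times O^E\to\mathbb R_{\ge0}$, define
$$H(\psi)=\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\psi],\qquad \Delta(i\mid\psi)=\mathbb E[H(\psi+i)]-H(\psi).$$
Item $i$ has continuation probability $\delta_i$, *exit probability* $q_i=1-\delta_i$, and *virtual cost* $c_i=-\ln\delta_i\in[q_i,\infty]$.

### 3.2. Policies and Problem Formulation

A policy selects distinct items $i_1,i_2,\dots$ based on the states it has observed. After $i$ is selected, the process stays live with probability $\delta_i$, independently of everything else. The policy receives the utility of all items selected before the process dies or the policy stops. If $\psi_j$ denotes its first $j$ observations, its expected utility is
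$$f_{avg}(\pi)=H(\emptyset)+\mathbb E\sum_j\Big(\prod_{l<j}\delta_{i_l}\Big)\Delta(i_j\mid\psi_{j-1}).$$
Let $\pi^{opt}$ be a deterministic optimal policy, and let $\mathrm{OPT}=f_{avg}(\pi^{opt})$. Algorithms have oracle access to $\Delta(i\mid\psi)$ and to the distribution of $\Phi_i$ given $\psi$.

### 3.3. Adaptive Submodularity and Monotonicity

**Definition 1** (Golovin and Krause 2011). The function $f$ is *adaptive monotone* if $\Delta(i\mid\psi)\ge0$ for all $i$ and $\psi$. It is *adaptive submodular* if $\Delta(i\mid\psi)\ge\Delta(i\mid\psi')$ whenever $\psi\subseteq\psi'$ and $i\notin\mathrm{dom}(\psi')$.

We assume both properties throughout. They follow from the assumptions of Tang and Yuan (2020, Lemma 1).

By adaptive monotonicity, items with $\delta_i=1$ can be selected first at no loss. We therefore assume $q_i>0$ for all $i$. A nonnegative additive constant only improves an approximation ratio, so we also normalize $H(\emptyset)=0$.

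### 3.4. The Threshold Constant

We use the functions $w=v+1$, $h=v-x$ and $s=1-1/v'$. Equation (1) gives
$$v'=\frac{wh}{v},\qquad h'=sv',\qquad \frac1h=\frac{(1-s)w}{v}.\tag{2}$$

**Lemma 1.** *Equation (1) has a unique solution, and $0.47<v(0)\le1/2$. The function $h$ is positive and increasing, $v$ is increasing and concave, and $s$ is decreasing and convex. Moreover,*
$$\frac1{v^2+4v+1}\le s\le\frac1{v^2+3.5v+1}<\frac1{w^2},\qquad h\le\frac{x+2}{x+3}.\tag{3}$$

*Proof:* With $v$ as the independent variable, (1) becomes
$$\frac{dh}{dv}=S(v,h):=1-\frac{v}{(v+1)h},$$
and $s=S(v,h)$. The curves
$$h_r(v)=\frac{v^2+rv+1}{(v+1)(v+r)}$$
tend to $1$ and satisfy $S(v,h_r)=1/(v^2+rv+1)$. Also $h_4<h_{3.5}$. Clearing denominators shows that $dh_r/dv-S(v,h_r)$ has the sign of
$$3v^2+10v-5\quad(r=4),\qquad -\tfrac12v^3-v^2+\tfrac58v-\tfrac92\quad(r=3.5).$$
For $v\ge0.47$, the first expression is positive and the second is negative. Hence a solution started between the two curves stays between them as $v$ decreases to $0.47$. Moving the starting point to infinity and using compactness, we obtain a solution between the curves on all of $[0.47,\infty)$. Since $S$ increases in $h$, the gap between two solutions cannot shrink as $v$ grows. Thus no other solution tends to $1$.

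Along this solution, $x=v-h$ increases to infinity. It vanishes at a point of $(0.47,1/2]$, because $h_4(0.47)>0.47$ and $h_{3.5}(1/2)=1/2$. The two curves give the bounds on $s$. They also give $h\le h_{3.5}\le1-1/(v+2)\le1-1/(x+3)$. Since $0<s<1$, both $v$ and $h$ increase with $x$.

Let $\nu=1-w^2s(1-s)$, which is positive. Differentiating $s=1-v/(wh)$ with respect to $x$ gives $s'=-\nu/(vw)<0$. Thus $v'=1/(1-s)$ is decreasing.

It remains to prove that $s$ is convex. We have $(v+1)^2(v+2)(v+4)\ge(v^2+4v+1)^2$. Together with $1/(v^2+4v+1)\le s<1/2$, this gives $w^2s(1-s)\ge v/(v+2)$. Hence $\nu v\le 2v/(v+2)\le2w^2s$, and
$$\nu'=-2ws+(1-2s)\frac{w\nu}{v}\le-\frac{v\nu}{w}+\frac{w\nu}{v}=\nu\Big(\frac1v+\frac1w\Big)\le\nu\,\frac{(vw)'}{vw}.$$
So $\nu/(vw)$ is nonincreasing, as required. $\Box$

## 4. The Greedy Lookahead Policy

The states are independent in Sections 4.1–4.3. Section 4.4 treats correlated states.

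### 4.1. Technical Lemmas

We place a sequence of items on a time axis, where item $i$ occupies an interval of length $c_i$. An item that starts at time $a$ is reached with probability $e^{-a}$. It is *active* at time $x$ if $a\le x<a+c_i$, and *completed* if $x\ge a+c_i$. We first define how much an item contributes to the price of a head start of length $x$.

**Definition 2 (Load).** Consider an item with parameters $\delta,q,c$ that starts at time $a$. Its load $k(x)$ is $0$ for $x<a$. For $x\ge a$,
$$k(x)=\frac{y\,v(x)}{v(x)+q-y/2},\qquad\text{where } y=\min\{1,\delta e^{x-a}\}-\delta .$$

The load is continuous and nondecreasing, and $0\le k\le y\le\min\{x-a,c\}$ for $x\ge a$. The total load of a sequence at time $x$ is therefore at most $x$. A completed item has load $2qv/(2v+q)$, which is at least $qv/(v+q)$.

**Lemma 2.** *For $x\ge a$, the right derivative of the load satisfies*
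$$k'\le\mathbf 1\{\text{the item is active}\}+\frac wv\Big(k-\frac{qv}{v+q}\Big).$$

*Proof:* For a completed item, the left side is $2q^2v'/(2v+q)^2$ and the right side is $wq^2/((2v+q)(v+q))$. By (2), the claim is $2h(v+q)\le v(2v+q)$. This holds because $h=v-x\le v-q$.

For an active item, put $u=q-y/2$ and note that $y'=\delta+y$. The right side minus the left side equals
$$\frac{y}{2(v+u)}\left[2-\frac{\delta v}{v+q}-\frac{2uv'+(\delta+y)v}{v+u}\right].$$
Since $v'\le v+1$ and $2u+\delta+y=1+q$, the bracket is at least
$$\frac{vq+q}{v+q}-\frac{vq+u}{v+u}.$$
This is nonnegative because $u\le q\le1$. $\Box$

The total load of an adaptive policy can vary widely between realizations. We pad small totals in order to limit the effect of a single observation on the price.

**Definition 3 (Padding).** Let $G(y)=(y+2)e^y$. For $y,z,K\in[0,x]$, define
$$g(x,y)=\frac{s(y)}4\Big(1+\frac{3G(x)}{G(y)}\Big),\qquad P(x,z)=\int_z^xg(x,y)\,dy,$$
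$$\Gamma_x(K)=\min_{K\le z\le x}\big(z+P(x,z)\big),\qquad \tau(x)=\Gamma_x(0).$$

The function $\Gamma_x$ is nondecreasing, and $K\le\Gamma_x(K)\le x$. As a function of $y$, $g(x,y)$ is a product of positive, decreasing, convex functions. It is therefore decreasing and convex, with $g(x,x)=s(x)$.

**Lemma 3.** *For every $x\ge0$, the value $\tau=\tau(x)$ satisfies $(x-\tau)\,v'(x)\le v(\tau)$.*

*Proof:* Put $\ell=x-\tau$ and $u=v(\tau)>0.47$. Suppose that $\ell v'(x)>u$. Concavity gives $v(x)>2u$, so (3) gives
$$s(x)\le\frac1{4u^2+7u+1}\le\frac1{11u}.$$
Hence $\ell>(1-s(x))u>b$, where $b=u-0.1>0$.

By (3), $g(x,y)$ is at least
$$\hat g(y)=\frac{1+3G(x)/G(y)}{4(v(y)+2-\sqrt3)(v(y)+2+\sqrt3)}.$$
This function has a negative derivative. It is log-convex, because $v$ is concave and its numerator is a sum of log-convex functions. With $\gamma=\hat g(\tau)$, there is thus a $\mu>0$ such that $g(x,y)\ge\gamma e^{-\mu(y-\tau)}$ on $[0,x]$. In particular, $\gamma e^{-\mu\ell}\le s(x)$.

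Let $z$ attain the minimum that defines $\tau$. Using $e^t\ge1+t$, we get
$$\tau\ge z+\frac{\gamma e^{-\mu(z-\tau)}-s(x)}{\mu}\ge\tau+\frac{1+\ln\gamma-s(x)}{\mu}.$$
Therefore $\gamma\le e^{s(x)-1}$, that is,
$$1+3\Big(1+\frac{\ell}{\tau+2}\Big)e^{\ell}\le\frac4e\,e^{s(x)}(u^2+4u+1).\tag{4}$$

We bound both sides of (4). We have $e^{s(x)}\le 1/(1-s(x))\le1+1/(4u^2+7u)$. Also $(u^2+4u+1)/(4u^2+7u)\le3/4$ for $u\ge0.47$. The right side is thus at most
$$1.48(u^2+4u+1.75)\le1.48b^2+6.22b+3.2 .$$
For the left side, note that $\tau+2=u-h(\tau)+2\le b+5/3$ and $e^b\ge(1+0.6b)(1+0.4b)$. The left side is thus at least
$$1+3(1+b+b^2/2)+1.8b(1+0.4b)=2.22b^2+4.8b+4 .$$
It follows that $0.74b^2-1.42b+0.8\le0$. This is impossible, because the discriminant is negative. $\Box$

**Lemma 4.** *Let $0<q\le1$ and $k=2qv(x)/(2v(x)+q)$, and suppose $k\le K\le x$. Then, with $\tau=\tau(x)$,*
$$\Gamma_x(K-k)-\tau\le\frac{v(\tau)}{v(\tau)+q}\,\big(\Gamma_x(K)-\tau\big).$$

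*Proof:* The function $z+P(x,z)$ is convex, and its derivative $1-g(x,z)$ is positive at $z=x$. Let $z_0<x$ be its minimizer on $[0,x]$. Then $\Gamma_x(z)=\tau$ on $[0,z_0]$, and $\Gamma_x(z)=z+P(x,z)$ on $[z_0,x]$.

Put $L=(x-\tau)v'(x)>0$. On $[z_0,x]$, the function
$$L\,(1-g(x,z))-(\Gamma_x(z)-\tau)$$
is concave. It is nonnegative at $z_0$ and zero at $x$, so it is nonnegative throughout. Hence $(\Gamma_x(z)-\tau)e^{-z/L}$ is nondecreasing on $[0,x]$. It now suffices to show that $e^{-k/L}\le v(\tau)/(v(\tau)+q)$.

Write $v=v(x)$. By concavity, $L\le xv'(x)\le v-v(0)\le v-1/4$, so $(1+q/(2v))^2\le1+q/L$. The standard inequality $\ln(1+t)\le t/\sqrt{1+t}$ then gives
$$\frac kL=\frac{q/L}{1+q/(2v)}\ge\ln\Big(1+\frac qL\Big).$$
Thus $e^{-k/L}\le L/(L+q)$. Finally, $L\le v(\tau)$ by Lemma 3. $\Box$

We can now define the quantity against which our policy is measured. It is used only in the analysis.

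**Definition 4 (Benchmark).** A benchmark is a pair $(\chi,x)$, where $\chi$ is a partial realization and $x\ge0$. Run $\pi^{opt}$ without termination, with the states in $\mathrm{dom}(\chi)$ fixed to $\chi$ and the other states random. Let $i_1,i_2,\dots$ be the resulting sequence, with start times $a_1,a_2,\dots$. An index $j$ is *real* if $i_j\notin\mathrm{dom}(\chi)$. Let $\sigma_j$ record the observations at the real indices up to $j$. Let $\mathcal A$ be the set of real indices with $a_j\le x$, and let $K$ be their total load at time $x$.

The *price* of the benchmark is
$$W(\chi,x)=1+\bar v,\qquad\text{where } T=\Gamma_x(K),\quad \bar T=\mathbb E[T],\quad \bar v=v(\bar T).$$
For $\mathrm{dom}(\psi)\subseteq\mathrm{dom}(\chi)$, its *value* at $\psi$ is
$$R(\psi;\chi,x)=\mathbb E\sum_{j\text{ real}}\min\{1,e^{x-a_j}\}\,\Delta(i_j\mid\psi\cup\sigma_{j-1}).$$
The states in $\psi$ and $\chi$ need not agree. Finally, define
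$$V(\psi)=\max\big\{R(\psi;\chi,x)/W(\chi,x):\ \mathrm{dom}(\chi)\supseteq\mathrm{dom}(\psi),\ x\ge0\big\}.$$

The maximum exists. There are finitely many $\chi$, both $R$ and $W$ are continuous in $x$, and $R$ is bounded. Also $W\ge w(\tau(x))$, which tends to infinity by Lemma 3.

We next bound the growth of the price. Let $D^+$ denote the upper right derivative with respect to $x$.

**Lemma 5.** *Every benchmark satisfies*
$$D^+W\le W-\mathbb E\sum_{j\in\mathcal A}\frac{q_{i_j}W}{\bar v+q_{i_j}}.$$
*The inequality is strict if $\mathcal A$ is empty with probability one.*

*Proof:* Put $\bar h=h(\bar T)\le h(x)$. Fix a realization and let $z$ attain $\Gamma_x(K)$. Write $P=P(x,z)$ and $I=\int_z^xs(y)\,dy\le P$. By (3),
$$\partial_xP=s(x)+\frac{x+3}{x+2}\Big(P-\frac I4\Big)\le s(x)+\frac{P-I/4}{\bar h}.$$
If $z>K$, the same $z$ remains feasible when $x$ increases slightly. If $z=K$, we let $z$ move with $K$. Since $K'\ge0$ and $g(x,K)\ge s(x)$, both cases give $D^+T\le(1-s(x))K'+\partial_xP$. Therefore
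$$1-D^+T\ge(1-s(x))(1-K')-\frac{P-I/4}{\bar h}.\tag{5}$$

Let $k_j$ be the load of $i_j$, and let $B_j(t)=q_{i_j}v(t)/(v(t)+q_{i_j})$. At most one item is active, so Lemma 2 and (2) give
$$(1-s(x))(1-K')\ge\sum_{j\in\mathcal A}\frac{B_j(x)-k_j}{h(x)}.\tag{6}$$
This inequality is strict when $\mathcal A$ is empty.

We now replace $x$ by $\bar T$ on the right side of (6). For a completed item, $B_j(x)-k_j\le0$ and $B_j$ is increasing. Its term is thus at least $(B_j(\bar T)-k_j)/\bar h$. For the active item, put $\xi=q_{i_j}/(v+q_{i_j})$. By (2) and (3),
$$\Big(\frac{B_j}h\Big)'=\frac{v'}h\Big(\xi^2-\frac{\xi vs}h\Big)\ge-\frac{v'v^2s^2}{4h^3}=-\frac{w^2s^2(1-s)}{4h}\ge-\frac s{4h}.$$
Its term is thus at least $(B_j(\bar T)-k_j-\bar I/4)/\bar h$, where $\bar I=\int_{\bar T}^xs(y)\,dy$. Combining these bounds with (5) and $K+P\le T$ gives
$$\bar h\,(1-D^+T)\ge\sum_{j\in\mathcal A}B_j(\bar T)-T+\frac{I-\bar I}4 .$$

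We have $I\ge\int_T^xs(y)\,dy$, and this integral is convex in $T$. Jensen's inequality gives $\mathbb E[I]\ge\bar I$. Averaging over the finitely many realizations and using $\bar h+\bar T=\bar v$, we obtain
$$\bar h\,D^+\bar T\le\bar v-\mathbb E\sum_{j\in\mathcal A}B_j(\bar T).$$
The lemma follows because $D^+W=v'(\bar T)D^+\bar T=(W/\bar v)\,\bar h\,D^+\bar T$. $\Box$

Fix $\eta\in(0,1/10)$ and let $\beta=1+3\eta$. An item is *small* if $q_i\le\eta$, and *large* otherwise. The *greedy item* at $\psi$ is a remaining small item that maximizes $\Delta(i\mid\psi)/q_i$, with ties broken in a fixed order. A remaining item $i$ is *good* at $\psi$ if
$$\beta\,\Delta(i\mid\psi)+\delta_i\,\mathbb E[V(\psi+i)]\ge V(\psi).$$

**Lemma 6.**

(a) *$V(\emptyset)\ge\alpha\,\mathrm{OPT}$, and $0\le V(\psi')\le V(\psi)$ whenever $\psi\subseteq\psi'$.*

(b) *$V(\psi)\le\Delta(i\mid\psi)+\mathbb E[V(\psi+i)]$ for every remaining item $i$.*

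(c) *If an item remains at $\psi$, then the greedy item or some large item is good.*

*Proof:* The benchmark $(\emptyset,0)$ has value $\mathrm{OPT}$ at $\emptyset$ and price $1/\alpha$. A benchmark allowed at $\psi'$ is also allowed at $\psi$. By adaptive submodularity, its value at $\psi$ is at least as large. This proves (a).

Parts (b) and (c) are immediate if $V(\psi)=0$. Otherwise write $V=V(\psi)$, and let $(\chi,x)$ attain it. We perturb this benchmark in two ways.

*Step 1: observing an item.* Fix a remaining item $i$ and abbreviate $q=q_i$ and $\Delta=\Delta(i\mid\psi)$. Put
$$d=V-\mathbb E[V(\psi+i)]\ge0,\qquad d_0=\frac{qV}{\bar v+q}.$$
We claim that
$$Wd\le\Delta+\bar v\,(d-d_0)^+.\tag{7}$$

For a state $o$ of $i$, let $\psi_o=\psi\cup\{(i,o)\}$ and $V_o=V(\psi_o)\le V$. Let $\chi_o=\chi$ if $i\in\mathrm{dom}(\chi)$, and $\chi_o=\chi\cup\{(i,o)\}$ otherwise. Let $\bar T_o$ be the value of $\bar T$ for the benchmark $(\chi_o,x)$.

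Take an independent exponential variable $Y$ of mean $1$. Let $\sigma$ record the real observations with $a_j\le x+Y$. Since the states are independent, $R(\psi;\chi,x)=\mathbb E[H(\psi\cup\sigma)]-H(\psi)$. By adaptive monotonicity, observing $i$ as well does not decrease this expectation. Conditioning on $o=\Phi_i$, we obtain
$$VW\le\Delta+\mathbb E[R(\psi_o;\chi_o,x)]\le\Delta+\mathbb E[V_o\,w(\bar T_o)].$$
By concavity of $w$, this implies
$$Wd\le\Delta+v'(\bar T)\,C,\qquad\text{where } C=\mathbb E[V_o(\bar T_o-\bar T)].$$

If $i\in\mathrm{dom}(\chi)$, then $C=0$ and (7) holds. Otherwise, let $T^-\le T$ be the padded total after the load of $i$ is deleted. Then $\bar T_o=\mathbb E[T^-\mid\Phi_i=o]$. With $\tau=\tau(x)$, we can write
$$C=\mathbb E\big[V_{\Phi_i}(T^--\tau)-(V-d)(T-\tau)\big].$$

Let $\mathcal C$ be the event that $i$ is completed by time $x$. The states of the other items determine $\mathcal C$. Outside $\mathcal C$ they also determine $T$, because no item following $i$ has started. By independence and $T^-\le T$, the contribution to $C$ from outside $\mathcal C$ is nonpositive.

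On $\mathcal C$, Lemma 4 and $v(\tau)\le\bar v$ give
$$V_{\Phi_i}(T^--\tau)\le V\frac{\bar v}{\bar v+q}(T-\tau)=(V-d_0)(T-\tau).$$
Hence $C\le(d-d_0)^+\bar T$. Concavity gives $\bar Tv'(\bar T)\le\bar v$, and (7) follows.

Since $W=1+\bar v$, inequality (7) implies $d\le\Delta$, which is (b). It also implies that
$$i\text{ is good whenever }\ \beta\,\Delta(i\mid\psi)\ge\frac{q_iVW}{\bar v+q_i}.\tag{8}$$
To see this, note that being good means $\beta\Delta\ge qV+\delta_id$. If $d\le d_0$, then $qV+\delta_id\le qVW/(\bar v+q)$. If $d>d_0$, then (7) gives
$$\Delta\ge d+\bar vd_0\ge\delta_id+(q+\bar v)d_0=\delta_id+qV.$$

*Step 2: extending the head start.* The function $R-VW$ is nonpositive and vanishes at $x$, so $D^+R\le VD^+W$. On the other hand, adaptive submodularity gives
$$D^+R=R-\mathbb E\sum_{j\in\mathcal A}\Delta(i_j\mid\psi\cup\sigma_{j-1})\ge VW-\mathbb E\sum_{j\in\mathcal A}\Delta(i_j\mid\psi).$$
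By Lemma 5, $\mathcal A$ is therefore nonempty with positive probability, and
$$\mathbb E\sum_{j\in\mathcal A}\Big(\Delta(i_j\mid\psi)-\frac{q_{i_j}VW}{\bar v+q_{i_j}}\Big)\ge0 .$$
So some remaining item $i$ has $\Delta(i\mid\psi)/q_i\ge VW/(\bar v+q_i)$.

If $i$ is large, it is good by (8). If $i$ is small, the greedy item has ratio at least $VW/(\bar v+\eta)$. This is at least $VW/(\beta\bar v)$, because $\bar v>1/3$. The greedy item is then good by (8). $\Box$

### 4.2. Algorithm Design

Our policy $\pi^{look}$ uses $D=\lceil\eta^{-2}\ln(1/\eta)\rceil$ rounds. It stops earlier if the process dies or no item remains. Each round has two parts.

**Greedy run.** Repeatedly select the greedy item, as long as it exists and selecting it keeps the sum of the exit probabilities in this run at most $\eta^2$.

**Choice.** Select one more item, which must be the greedy item or a large item.

We call any policy of this form *round-based*. Let $J_r(\psi)$ be the largest expected gain of $r$ rounds starting from $\psi$, with $J_0=0$. Define
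$$Q_r(\psi,i)=\Delta(i\mid\psi)+\delta_i\,\mathbb E[J_{r-1}(\psi+i)].$$
Suppose a greedy run from $\psi$, simulated without termination, ends at $\psi'$. Let $Z$ be the sum of its marginal gains, each multiplied by the probability of reaching that item. Let $A$ be the probability of surviving the run. Then
$$J_r(\psi)=\mathbb E\big[Z+A\max_iQ_r(\psi',i)\big],\tag{9}$$
where $i$ ranges over the permitted choices and an empty maximum is zero.

**Lookahead.** We estimate (9) by averaging $N=\lceil(2D^2m^{D+1}/\eta)^2\rceil$ independent simulated runs. In each simulation, $Q_r$ is estimated by summing over the states of $i$ and estimating $J_{r-1}$ recursively. With $r$ rounds left, including the current one, $\pi^{look}$ makes the choice with the largest estimate of $Q_r$.

The running time is $(Nm|O|)^{O(D)}$, which is polynomial for fixed $\eta$.

### 4.3. Performance Analysis

**Lemma 7.** *Some round-based policy has expected utility at least $(1-2\eta)V(\emptyset)/\beta$.*

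*Proof:* Before each selection in a round, check whether the greedy item exists and is good. At the first failure, record a good large item $i$, which exists by Lemma 6(c). Finish the greedy run and then choose $i$. If there is no failure, choose the greedy item.

Suppose $i$ is recorded at $\psi^*$. By Lemma 6(b) and independence, the quantity
$$\mathbb E\big[\beta H(\psi+i)+\delta_iV(\psi+i)\big]$$
does not decrease in expectation when another item is added to $\psi$. Since $i$ is good at $\psi^*$, it follows that
$$\mathbb E\big[\beta\cdot(\text{marginal gains in the rest of the round})+\delta_iV(\text{end of the round})\big]\ge V(\psi^*).$$
All terms here are nonnegative. Accounting for termination during the run multiplies each of them by at least $1-\eta^2$. Delaying $i$ therefore loses at most $\eta^2V(\emptyset)$.

Let $\psi_r$ be the partial realization at the start of round $r$, and let $A_r$ be the product of the continuation probabilities up to that point. Let $A_r^*$ be this product when an item is recorded in round $r$, or $0$ if none is recorded. Every selection before a recording is good. Summing over the rounds gives
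$$\beta f_{avg}(\pi)+\mathbb E[A_{D+1}V(\psi_{D+1})]\ge V(\emptyset)-\eta^2V(\emptyset)\,\mathbb E\sum_rA_r^*.$$
A recorded item is large, so $A_r-A_{r+1}\ge\eta A_r^*$. Hence $\sum_rA_r^*\le1/\eta$.

If the items run out, then $V(\psi_{D+1})=0$. Otherwise the exit probabilities in every round sum to more than $\eta^2$, so $A_{D+1}\le e^{-\eta^2D}\le\eta$. In both cases $A_{D+1}V(\psi_{D+1})\le\eta V(\emptyset)$, and the lemma follows. $\Box$

**Theorem 1.** *Suppose the states are independent and $f$ is adaptive monotone and adaptive submodular. For every fixed $\epsilon\in(0,1/2)$ and arbitrary continuation probabilities, $\pi^{look}$ with $\eta=\epsilon/5$ runs in polynomial time and satisfies*
$$f_{avg}(\pi^{look})\ge(\alpha-\epsilon)\,f_{avg}(\pi^{opt}).$$

*Proof:* Let $M=\max_i\Delta(i\mid\emptyset)\le\mathrm{OPT}$. The random variable in (9) lies in $[0,mM]$. Let $\varepsilon_r$ be the largest expected absolute error of an estimate of $J_r$. Bounding a maximum of errors by their sum gives
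$$\varepsilon_r\le mM/\sqrt N+m\,\varepsilon_{r-1}.$$
Thus $\varepsilon_r\le Dm^DM/\sqrt N$ for all $r\le D$.

A choice made with $r$ rounds left loses at most $2m\varepsilon_{r-1}$ in expectation against the best choice. The total loss against the best round-based policy is therefore at most $2D^2m^{D+1}M/\sqrt N\le\eta\,\mathrm{OPT}$. By Lemmas 6(a) and 7,
$$f_{avg}(\pi^{look})\ge\Big(\frac{1-2\eta}{1+3\eta}\,\alpha-\eta\Big)\mathrm{OPT}\ge(\alpha-5\eta)\,\mathrm{OPT}.\qquad\Box$$

### 4.4. Correlated States

We now allow an arbitrary prior. Define $\vartheta(x)=\int_0^xy/v(y)\,dy$, which is an increasing bijection of $[0,\infty)$. Since $(\ln w)'=1-x/v$, we have
$$e^{-\vartheta(x)}=\alpha\,e^{-x}w(x).\tag{10}$$

**Theorem 2.** *Let $f$ be adaptive monotone and adaptive submodular with respect to any prior, and fix $\epsilon\in(0,1)$.*

(a) *If every $q_i\le\epsilon$, then always selecting an item that maximizes $\Delta(i\mid\psi)/c_i$ achieves the ratio $(1-\epsilon)\alpha$.*

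(b) *If $\max_iq_i\le\kappa\min_iq_i$ for a fixed $\kappa$, then a polynomial-time policy achieves the ratio $\alpha-\epsilon$.*

*Proof:* (a) Place both the greedy sequence and the optimal sequence on the time axis. If the greedy policy selects $i$ at $\psi$, let $\rho(t)=\Delta(i\mid\psi)/c_i$ while $i$ is active. Let $\rho(t)=0$ after the last item, and put $\bar\rho=\mathbb E[\rho]$. The greedy policy earns at least $\int_0^\infty e^{-t}\bar\rho(t)\,dt$.

Let $F(x)$ be the expected utility of the items of $\pi^{opt}$ completed by time $x$, ignoring termination. Consider selecting the greedy policy's items completed by time $t$, followed by these items of $\pi^{opt}$. By adaptive monotonicity, the expected utility of the union is at least $F(x)$. By adaptive submodularity, each new item $j$ in the second part adds at most $c_j\rho(t)$. Hence
$$F(x)\le\int_0^t\bar\rho(y)\,dy+x\,\bar\rho(t).$$
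Take $t=\vartheta(x)$, and use $\vartheta'+x=w\vartheta'$ and (10). Since every $\delta_i\ge1-\epsilon$,
$$\begin{aligned}(1-\epsilon)\mathrm{OPT}&\le\int_0^\infty e^{-x}F(x)\,dx\\&\le\int_0^\infty e^{-x}\big(\vartheta'(x)+x\big)\bar\rho(\vartheta(x))\,dx=\frac1\alpha\int_0^\infty e^{-t}\bar\rho(t)\,dt .\end{aligned}$$

(b) If (a) does not apply, then every $q_i>\epsilon/\kappa$. Each marginal gain is at most $\mathrm{OPT}$. The selections after the first $r$ therefore contribute at most $(\kappa/\epsilon)(1-\epsilon/\kappa)^r\,\mathrm{OPT}$. This is at most $\epsilon\,\mathrm{OPT}$ for a constant $r$. Backward induction finds the best policy with $r$ selections in time $(m|O|)^{O(r)}$. $\Box$

## 5. Hardness of Approximation

We use the following form of Feige's (1998) theorem, given by Feige et al. (2004).

**Lemma 8.** *For all constants $c_0,\xi>0$, given a set system and an integer $t$, it is NP-hard to distinguish the following cases.*

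- *Yes: some $t$ sets cover all points.*
- *No: for every $1\le n\le c_0t$, any $n$ sets cover at most a fraction $1-(1-1/t)^n+\xi$ of the points.*

Instances with bounded $t$ can be solved by enumeration, so we may assume that $t$ exceeds any given constant. Take $c_0=\ln(1/\xi)$. In the No case, any $zt$ sets then cover at most a fraction $1-e^{-z}+2\xi$ of the points, for every $z\ge0$.

**Theorem 3.** *For every $\epsilon>0$, achieving the ratio $\alpha+\epsilon$ is NP-hard. This holds even if the states are deterministic, $f$ is a weighted coverage function, and all continuation probabilities are equal.*

*Proof:* Let $\lambda(x)=\exp(-\int_0^xdy/v(y))$, a decreasing function bounded by $1$. Since $h'=h+h/v-1$, we have $(e^{-x}\lambda h)'=-e^{-x}\lambda$. Thus
$$\int_0^\infty e^{-x}\lambda(x)\,dx=v(0).\tag{11}$$

Fix constants $\theta>0$ and $n_0\in\mathbb N$, and take $n_0$ disjoint copies of the set system. Give copy $j$ total weight $\theta\lambda(j\theta)$, spread evenly over its points. The items are the sets, and each has continuation probability $e^{-\theta/t}$. Rounding these numbers to polynomially many bits has a negligible effect. A policy is now a sequence, of which the first $\lfloor Yt/\theta\rfloor+1$ items are selected. Here $Y$ is exponential with mean $1$.

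In the Yes case, cover the copies in order. Within each copy, order the $t$ covering sets greedily, so that the first $n$ of them cover at least a fraction $n/t$. The expected utility is at least
$$\int_0^{n_0\theta}e^{-x}\lambda(x+\theta)\,dx.$$
By (11), we can choose $\theta$ and $n_0$ to make this arbitrarily close to $v(0)$.

In the No case, condition on $Y$. Define $y$ by $\vartheta(y)=Y$, and put $\mu=\lambda(y)$. If $z_jt$ sets are selected from copy $j$, then $\sum_j\theta z_j\le Y+\theta/t$. For all $b,z\ge0$,
$$b(1-e^{-z})\le\mu z+\zeta(b),$$
where $\zeta(b)=b-\mu-\mu\ln(b/\mu)$ for $b>\mu$, and $\zeta(b)=0$ otherwise. The function $\zeta$ is nondecreasing, and $\int_0^y\ln(\lambda(x)/\mu)\,dx=\vartheta(y)=Y$. Up to an additive error of $\theta/t+2\xi n_0\theta$, the utility is therefore at most
$$\mu Y+\int_0^y\zeta(\lambda(x))\,dx=\int_0^y\big(\lambda(x)-\lambda(y)\big)\,dx=\int_0^y\frac{x\lambda(x)}{v(x)}\,dx .$$
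We have $\Pr[y>x]=e^{-\vartheta(x)}$. By (10) and (11), the expectation of the last integral is
$$\alpha\int_0^\infty x\,e^{-x}\lambda(x)\frac{w(x)}{v(x)}\,dx=-\alpha\int_0^\infty x\,\big(e^{-x}\lambda(x)\big)'\,dx=\alpha\,v(0).$$
Choosing $\xi$ small and $t$ large makes the additive error arbitrarily small. An $(\alpha+\epsilon)$ approximation would then distinguish the two cases. $\Box$

The expected utility of a sequence in these instances can be computed exactly. A randomized polynomial-time policy with ratio $\alpha+\epsilon$ would therefore imply $\mathrm{NP}=\mathrm{RP}$.

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, the supremum of the ratios achievable in polynomial time is exactly $\alpha$, both in the setting of Theorem 1 and in the setting of Theorem 2(b).*

## 6. Conclusion

We have shown that $\alpha\approx0.674$ is the approximation threshold of adaptive cascade submodular maximization with independent states. It is also the threshold for correlated states with comparable exit probabilities.

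Two questions remain. The first is whether $\alpha$ is achievable when correlated states are combined with arbitrary exit probabilities. Our hardness result applies there, but Lemma 6 relies on independence. The second concerns running time. Our lookahead has a large exponent that depends on $\epsilon$, and a faster policy with the same guarantee would be needed in practice.
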